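# AC Optimal Power Flow: a short convergence proof for Oustry's iterative MILP scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for Oustry's iterative Mixed-Integer Linear Programming (MILP) scheme for the AC Optimal Power Flow problem. If the cutting-plane tolerances vanish, then along any infinite run the lower bounds increase to the optimal value and all limit points are global minimizers. One separation argument controls both loops of the scheme, and a semidefinite constraint replaces the error analysis of the McCormick inequalities. As in the original proof, the Bound Tightening step and the binary encoding are taken to be valid. We prove the statement about finite runs after adding a missing condition to the stopping test, and show that it is false without that condition.

**Keywords.** ACOPF, Global Optimization, Semidefinite Programming, Mixed-Integer Linear Programming.

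## 1 Introduction

### 1.1 Motivation and related works

The Alternating-Current Optimal Power Flow (ACOPF) problem asks for the cheapest dispatch that a power network can carry. Oustry [10] approaches this nonconvex problem through MILP relaxations. An outer loop partitions the ranges of voltage magnitudes and phase differences, while an inner loop approximates conic constraints by cuts. The main theorem of that paper [10, Thm. 9] asserts convergence to global minimizers.

The published proof, the only one we know, has four stages. It derives three error estimates [10, Thm. 4], and rederives them with tolerances and tree depths [10, Prop. 7]. It treats the inner loop by subsequence extraction [10, Prop. 8]. Finally, it shows for each family of trees that the depths diverge. Three lines of work bear on the proof given here.

- **Cutting planes.** The observation that cuts keep later iterates away from earlier ones goes back to Kelley [6]; see [4] for a general theory. Proposition 4 is that classical argument.
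- **Adaptive piecewise relaxations.** Convergence results for other refinement schemes appear in [2, 5], and other piecewise relaxations of the ACOPF problem in [8, 11]. The analysis in [5], like that in [10], shrinks cells geometrically and counts tree nodes by depth.
- **Semidefinite Branch-and-Bound.** Under a semidefinite constraint, it suffices to control the diagonal of a lifted matrix. This is exploited in [1], and in [7] together with branching on moduli and arguments. Proposition 3 applies the same idea.

### 1.2 Contributions and organization of the paper

The scheme is Oustry's, as is the outline of the proof: the bounds are valid, the violations vanish, and one passes to the limit. We simplify the middle step, which takes up most of the original argument.

- Both loops are controlled by the fact that a bounded set has no infinite uniformly separated subset. We apply it to the cut points and to the breakpoints. No tree depths are needed, and no subsequence is extracted before the final limit.
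- A single error bound replaces [10, Thm. 4 and Prop. 7]. It uses neither the McCormick inequalities nor the normalization of the voltage bounds. Being of second order, it also bounds the number of outer iterations (Remark 7).

One correction is unavoidable. The stopping test of [10] can accept a point that is not optimal (Appendix A). Theorem 6 therefore uses a completed test, and also states what holds for the printed one.

Sections 2 and 3 present the problem and its relaxation. Section 4 describes the scheme and proves the theorem. No result of [10] is used in the proofs.

### 1.3 Mathematical notation

The length of an interval $I$ is $|I|$, and $\Sigma(I)=\{re^{\mathbf i\theta}: r\ge0,\ \theta\in I\}$. Every real number counts as an argument of $0$. An infeasible problem has value $+\infty$. Constants in $O(\cdot)$ depend only on the largest voltage bound.

## 2 Mathematical Programming formulations for the ACOPF

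### 2.1 Original formulation

Consider a network with bus set $\mathcal B$ and generators $\mathcal G_b$ at bus $b$. Fix a tree decomposition, that is, a tree $\mathcal T$ of *cliques* $\mathcal B_k\subset\mathcal B$ with two properties: each line lies in a clique, and the cliques containing any given bus form a nonempty subtree. Put $\mathcal E=\bigcup_k\mathcal B_k\times\mathcal B_k$.

The operating constraints on the complex injections $S$ and on a Hermitian array $W=(W_{ba})_{(b,a)\in\mathcal E}$ are

$$
\begin{gathered}
\underline s_g\le S_g\le\bar s_g,\qquad \underline v_b^2\le W_{bb}\le\bar v_b^2,\qquad \sum_{g\in\mathcal G_b}S_g-S_b^{\mathsf d}=\langle M_b,W\rangle,\\
|y_{ba}W_{bb}+y'_{ba}W_{ba}|\le\bar S_{ba},\qquad W_{ba}\in\Sigma([\underline\theta_{ba},\bar\theta_{ba}]).
\end{gathered}\tag{1}
$$

The second row applies to both orientations of each line. The injection bounds apply to real and imaginary parts, and $M_b,y_{ba},y'_{ba}$ are admittance data. We have $0\le\underline v_b\le\bar v_b$ and $[\underline\theta_{ba},\bar\theta_{ba}]\subset[-\frac\pi2,\frac\pi2]$. As in the proof of [10, Thm. 2], phase differences are read modulo $2\pi$. The cost is

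$$f_0(S)=\sum_g\big(c_{1g}\operatorname{Re}S_g+c_{2g}(\operatorname{Re}S_g)^2\big),\qquad c_{2g}\ge0 .$$

Problem $(\mathbf{ACOPF})$ minimizes $f_0$ under (1), with $W_{ba}=V_bV_a^*$ for some $V\in\mathbb C^{\mathcal B}$.

### 2.2 ACOPF reformulation

Problem $(\mathbf{ACOPF}_W)$ minimizes $f_0$ under (1) and

$$W_{\mathcal B_k\mathcal B_k}\succeq0\qquad(k\in\mathcal T),\tag{2}$$

$$|W_{ba}|^2=W_{bb}W_{aa}\qquad((b,a)\in\mathcal E).\tag{$\star$}$$

Its feasible set is compact, and we denote its value by $v^*$. The following equivalence is [10, Thm. 2]; see also [3]. We include a proof for completeness.

▶ **Proposition 1.** *Constraints (2) and $(\star)$ hold if and only if $W_{ba}=V_bV_a^*$ on $\mathcal E$ for some $V$. In particular, $\mathsf{val}(\mathbf{ACOPF})=v^*$.*

**Proof.** The "if" part is clear. Conversely, each block in (2) is a Gram matrix, and $(\star)$ is the equality case of the Cauchy–Schwarz inequality. The Gram vectors are thus collinear, and the block equals $U^k(U^k)^{\mathsf H}$ for a vector $U^k$.

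Root $\mathcal T$ and visit parents before children. A clique meets the earlier ones only inside its parent. On that intersection, $U^k$ and the parent's vector have the same outer product, so they agree once $U^k$ is multiplied by a unit scalar. The rescaled vectors define $V$. ◀

## 3 The strengthened SDP relaxation

### 3.1 Outer-Approximation of Constraints $(\star)$

Following [10], introduce real variables $L_b\in[\underline v_b,\bar v_b]$ and $R_{ba}=R_{ab}\in[\underline v_b\underline v_a,\bar v_b\bar v_a]$, with $R_{bb}=W_{bb}$ and

$$L_b^2\le R_{bb},\qquad |W_{ba}|\le R_{ba},\qquad A_k:=\begin{pmatrix}1&L_{\mathcal B_k}^\top\\ L_{\mathcal B_k}&R_{\mathcal B_k\mathcal B_k}\end{pmatrix}\succeq0.\tag{3}$$

Further constraints are attached to intervals.

- **Magnitude interval $I=[p,q]$ of a bus $b$.** Its constraints are $L_b\in I$, the McCormick inequalities [9] for each $R_{ba}$ on $I\times[\underline v_a,\bar v_a]$, and the secant inequality
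$$R_{bb}\le(p+q)L_b-pq.\tag{4}$$
- **Phase interval $I=[\phi-\delta,\phi+\delta]$ of a pair $(b,a)\in\mathcal E$.** Its constraints are $W_{ba}\in\Sigma(I)$ and, when $\delta\le\frac\pi2$, the chord inequality
$$\operatorname{Re}(e^{-\mathbf i\phi}W_{ba})\ge R_{ba}\cos\delta.\tag{5}$$

The *root intervals* are $[\underline v_b,\bar v_b]$ for buses, $[\underline\theta_{ba},\bar\theta_{ba}]$ for lines, and $[-2\pi,2\pi]$ for the other pairs. The conic program $(\mathbf R)$ minimizes $f_0$ under (1)–(3) and the linear constraints of the root intervals. With $x=(S,W,L,R)$, it takes the form

$$\min\{f_0(x): x\in\mathcal P,\ f_j(x)\le0\ \text{ for }1\le j\le M\}.$$

The polytope $\mathcal P$ collects the linear constraints and the bounds $|\operatorname{Re}W_{ba}|,|\operatorname{Im}W_{ba}|\le\bar v_b\bar v_a$. For a scalar nonlinear constraint, $f_j$ is its left side minus its right side. For a semidefinite constraint, $f_j$ is minus the smallest eigenvalue.

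▶ **Proposition 2.** *Let $(S,W)$ be feasible in $(\mathbf{ACOPF}_W)$, and lift it by $L_b=\sqrt{W_{bb}}$ and $R_{ba}=L_bL_a$. The lift satisfies (3). It also satisfies the constraints of every magnitude interval containing $L_b$, and of every phase interval containing an argument $\theta$ of $W_{ba}$.*

**Proof.** Each $A_k$ is the outer product of $(1,L_{\mathcal B_k})$ with itself, and $|W_{ba}|=R_{ba}$ by $(\star)$. Inequality (4) reads $(L_b-p)(q-L_b)\ge0$. Each McCormick inequality is likewise a product of two nonnegative bound factors. Inequality (5) follows from $\cos(\theta-\phi)\ge\cos\delta$. ◀

### 3.2 Error bound

The scheme monitors the violations

$$\chi_{ba}=|R_{ba}^2-W_{bb}W_{aa}|,\qquad \xi_{ba}=\big||W_{ba}|^2-R_{ba}^2\big|.$$

They bound the error in $(\star)$:

$$\epsilon(W):=\max_{\mathcal E}\big||W_{ba}|^2-W_{bb}W_{aa}\big|\le\max_{\mathcal E}\chi_{ba}+\max_{\mathcal E}\xi_{ba}.$$

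▶ **Proposition 3.** *Let $\eta,\rho\ge0$, let $x\in\mathcal P$ satisfy $f_j(x)\le\rho$ for all $j\ge1$, and let $(b,a)\in\mathcal E$.*

- *If $x$ satisfies the constraints of a magnitude interval of $b$ and of one of $a$, both of length at most $\eta$, then $\chi_{ba}=O(\eta^2+\rho)$.*
- *If $x$ satisfies the constraints of a phase interval of $(b,a)$ of length at most $\eta$, then $\xi_{ba}=O(\eta^2+\rho)$.*

**Proof.** Put $D_{cd}=R_{cd}-L_cL_d$. For $c\in\{b,a\}$, with interval $[p,q]$, (3) and (4) give

$$-\rho\le D_{cc}\le(L_c-p)(q-L_c)\le\eta^2/4 .$$

Take a clique $\mathcal B_k$ containing $b$ and $a$. Testing $A_k$ on the bounded vectors $z=(-(L_b\pm L_a),\,e_b\pm e_a)$ gives

$$D_{bb}+D_{aa}\pm2D_{ba}=z^\top A_kz\ge-\rho\|z\|^2 .$$

Hence $D_{bb}$, $D_{aa}$ and $D_{ba}$ are all $O(\eta^2+\rho)$. As $\mathcal P$ is bounded, so is

$$\chi_{ba}=\big|(L_bL_a+D_{ba})^2-(L_b^2+D_{bb})(L_a^2+D_{aa})\big|.$$

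For the second claim, we have $|W_{ba}|\ge R_{ba}(1-\delta^2/2)$. This follows from (5) if $\delta\le\frac\pi2$, and otherwise the right side is nonpositive. Thus $-\rho\le R_{ba}-|W_{ba}|\le R_{ba}\eta^2/8$. Multiplying by the bounded factor $R_{ba}+|W_{ba}|$ finishes the proof. ◀

## 4 The MILP-based Global Optimization algorithm

### 4.1 Cuts

On $\mathcal P$, each $f_j$ with $0\le j\le M$ is the maximum of a family of affine functions, called *cuts*. They come from tangents for the quadratics, from $\operatorname{Re}(u^*\,\cdot\,)$ with $|u|\le1$ for the moduli, and from $-\langle Z,\cdot\rangle$ with $Z\succeq0$ of trace one for the eigenvalues. All cuts have a common Lipschitz constant $K>0$.

The scheme keeps a finite nonempty set of cuts for each $j$, whose maximum is $\check f_j\le f_j$. Both $f_j$ and $\check f_j$ are $K$-Lipschitz on $\mathcal P$, so the *residual*

$$r=\max_{0\le j\le M}(f_j-\check f_j)$$

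is $2K$-Lipschitz.

### 4.2 Partition trees

Each bus has a tree $\mathcal J_b$ of magnitude intervals, and each pair has a tree $\mathcal J_{ba}$ of phase intervals. A tree starts as its root interval. To *split* a leaf, divide it at one of its points, bisect the longer of the two pieces (either one in a tie), and attach the three resulting intervals as children. In [10], the first point is the current $L_b$ or $\angle W_{ba}$. Any point of the leaf will do here.

Binary variables select one root-to-leaf branch in each tree. Its nodes are called *active*. The MILP relaxation is

$$\min\{\check f_0(x): x\in\mathcal P,\ \check f_j(x)\le0\ (j\ge1),\ x\text{ satisfies the constraints of all active nodes}\}.\tag{6}$$

This is the model that [10, (31)–(38)] is stated to encode. We thus read those big-M inequalities as implications, with sufficiently large constants, and with the node's own angles in [10, (36)]. If a point lies in two leaves, the binary variables decide which one is active, as in [10, Prop. 7].

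### 4.3 The iterative scheme

As in [10, Thm. 9], the target gap and the feasibility tolerance are zero.

**0. Input.** Integers $N_1,N_2\ge1$ and tolerances $\rho_t>0$.

**1. Initialization.** Let $\overline{\mathsf{obj}}$ be the cost of a feasible point found by a local solver, or $+\infty$ if it finds none. Apply Bound Tightening. Solve $(\mathbf R)$ to get $x^0$ and $\mathsf{LB}_0=\mathsf{val}(\mathbf R)$. Choose initial cuts whose linear relaxation also has value $\mathsf{LB}_0$.

**2. Outer iterations.** For $t=0,1,\dots$, stop if $\overline{\mathsf{obj}}\le\mathsf{LB}_t$, or if

$$\epsilon(W^t)=0,\qquad f_j(x^t)\le0\ \ (j\ge1),\qquad f_0(x^t)\le\mathsf{LB}_t.\tag{7}$$

Otherwise, proceed as follows.

- **2.1.** For $N_1$ pairs with the largest $\chi_{ba}(x^t)$, split the active leaves of $\mathcal J_b$ and $\mathcal J_a$.
- **2.2.** For $N_2$ pairs with the largest $\xi_{ba}(x^t)$, split the active leaf of $\mathcal J_{ba}$.
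- **2.3.** Solve (6) and run Step 3. Call the final solution $x^{t+1}$ and its value $\mathsf{LB}_{t+1}$.

**3. Inner iterations.** While the current solution $x$ has $r(x)>\rho_t$, add for each $j$ a cut equal to $f_j$ at $x$, and solve (6) again.

The scheme also stops if a relaxation is infeasible. Additional splits, for instance when two selected pairs share a bus, are allowed.

As in [10], Bound Tightening is understood to be valid: it shrinks the root intervals and the corresponding bounds without excluding any global minimizer. We use nothing else about it. The value of the initial linear relaxation serves only to give $\mathsf{LB}_0\le\mathsf{LB}_1$.

The test printed in [10] consists of the first condition of (7) alone. The other two hold automatically at $t=0$, and the proof in [10] tacitly assumes them for all $t$.

### 4.4 Convergence

▶ **Proposition 4.** *Every inner loop is finite.*

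**Proof.** Suppose the loop adds cuts at $y$, and later at $y'$. When $y'$ is computed, the residual vanishes at $y$ and exceeds $\rho_t$ at $y'$. Hence $\|y-y'\|>\rho_t/(2K)$. The bounded set $\mathcal P$ has room for only finitely many such points. ◀

▶ **Proposition 5.** *Let $\eta>0$. In a tree whose root has length $\lambda$, at most $4\lambda/\eta$ leaves longer than $\eta$ are ever split.*

**Proof.** The leaves tile the root, so no existing endpoint is interior to a leaf. Splitting a leaf $I$ creates the midpoint of a piece of length at least $|I|/2$. This new endpoint is at distance at least $|I|/4$ from both ends of $I$, hence from all earlier endpoints. The midpoints created in leaves longer than $\eta$ are therefore more than $\eta/4$ away from each other and from the ends of the root. ◀

▶ **Theorem 6.** *Run the scheme of Section 4.3 with $\rho_t\to0$. Then one of the following occurs.*

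1. *It stops in Step 2 with a global minimizer of $(\mathbf{ACOPF}_W)$. This is the local solver's point if $\overline{\mathsf{obj}}\le\mathsf{LB}_t$, and $(S^t,W^t)$ if (7) holds.*
2. *It stops at an infeasible relaxation, and $(\mathbf{ACOPF}_W)$ is infeasible.*
3. *It generates infinitely many iterates $x^t$. Then $\mathsf{LB}_t$ is nondecreasing and converges to $\mathsf{val}(\mathbf{ACOPF}_W)=\mathsf{val}(\mathbf{ACOPF})$. The sequence $(S^t,W^t)$ has limit points, and all of them are global minimizers of $(\mathbf{ACOPF}_W)$.*

*If (7) is replaced by the printed test $\epsilon(W^t)=0$, the same holds with one exception. A stop caused by that test at $t\ge1$ yields a point that satisfies $(\star)$ and the linear constraints exactly, satisfies the other constraints within $\rho_{t-1}$, and costs at most $v^*+\rho_{t-1}$.*

**Proof.** If $(\mathbf{ACOPF}_W)$ is feasible, it has a minimizer. By Proposition 2, the lift of this minimizer is feasible in $(\mathbf R)$. It is also feasible in every MILP (6): activate in each tree a branch whose intervals contain $L_b$, or a fixed argument of $W_{ba}$. Since $\check f_0\le f_0$, we get $\mathsf{LB}_t\le v^*$.

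This settles case 2. It also settles case 1, because either test exhibits a feasible point of cost at most $\mathsf{LB}_t$. Moreover, $\mathsf{LB}_t$ is nondecreasing, since splits and cuts only shrink the feasible set and raise $\check f_0$.

For $t\ge1$, the exit condition of the inner loop gives

$$f_j(x^t)\le\rho_{t-1}\quad(j\ge1),\qquad f_0(x^t)\le\mathsf{LB}_t+\rho_{t-1}.\tag{8}$$

This proves the assertion about a stop under the printed test. The rest of the proof does not involve the test.

Suppose the scheme never stops. By Proposition 4, there are infinitely many outer iterations. Fix $\eta>0$. By Proposition 5, all but finitely many of them split only leaves of length at most $\eta$. The leaves split at iteration $t$ include the active magnitude leaves of a pair maximizing $\chi_{ba}(x^t)$, and the active phase leaf of a pair maximizing $\xi_{ba}(x^t)$. For such an iteration $t\ge1$, Proposition 3 and (8) give

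$$\epsilon(W^t)\le\max_{\mathcal E}\chi_{ba}(x^t)+\max_{\mathcal E}\xi_{ba}(x^t)\le C(\eta^2+\rho_{t-1}),\tag{9}$$

where $C>0$ depends only on the largest voltage bound. Since $\eta$ is arbitrary, $\epsilon(W^t)\to0$.

As $\mathcal P$ is compact, $(S^t,W^t)$ has limit points. Any such point $(\hat S,\hat W)$ satisfies $(\star)$. By (8) and continuity, it also satisfies (1) and (2), so it is feasible. Using (8) once more,

$$v^*\le f_0(\hat S)\le\lim_t\mathsf{LB}_t\le v^*.$$

Thus $(\hat S,\hat W)$ is optimal and $\mathsf{LB}_t\to v^*$. Finally, $v^*=\mathsf{val}(\mathbf{ACOPF})$ by Proposition 1. ◀

▶ **Remark 7.** Let $\Lambda$ be the total length of the root intervals. Suppose the scheme stops as soon as $\epsilon(W^t)\le\bar\epsilon$, where $\bar\epsilon>0$, and that $\rho_t\le\bar\epsilon/(2C)$ for all $t$. By (9), every outer iteration $t\ge1$ that is carried out splits a leaf longer than $\sqrt{\bar\epsilon/(2C)}$. By Proposition 5, there are at most $1+4\Lambda\sqrt{2C/\bar\epsilon}$ outer iterations. This count does not include the inner iterations.

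## 5 Conclusion and perspectives

The scheme converges because cut points and breakpoints cannot crowd together, and because the secant and chord inequalities, combined with (3), are accurate to second order. The McCormick inequalities entered the proof only through their validity, so Theorem 6 remains true without them. Whether omitting them saves computing time is a question for experiments.

## A The stopping test $\epsilon(W)=0$ does not certify optimality

Take two buses in one clique, with no line, no shunt, and $\underline v_b=\bar v_b=1$. Bus 2 has no generator and no demand. Bus 1 has demand $2$ and two generators with real outputs $p_1,p_2\in[0,2]$ and no reactive output. The cost is $p_1^2+p_2^2$. Power balance reads $p_1+p_2=2$, so $v^*=2$. Bound Tightening has nothing to tighten.

Suppose the local solver fails, as Step 1 permits. The point $x^0$ with $p=(1,1)$ and $W_{12}=0$ solves $(\mathbf R)$. It has $\epsilon(W^0)=1$, so the scheme continues.

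The initial objective cut is the tangent at $(1,1)$, namely $2(p_1+p_2)-2$. It equals $2$ on all of $\mathcal P$, so every feasible point of the first MILP is optimal. The solver may therefore return the lift of $p=(2,0)$, $W_{12}=1$.

If $\rho_0$ is at least the residual of this point, the inner loop adds no cut. This choice is compatible with $\rho_t\to0$. Then $\epsilon(W^1)=0$, and the printed test stops the scheme at a point of cost $4>v^*$. Test (7) rejects this point.
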